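# CONVERGENCE IN DIRECTION OF THE STEEPEST DESCENT METHOD WITH INEXACT LINE SEARCHES WHEN THERE IS NO MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex $C^1$ function $f$ on $\mathbf R^n$ with a minimizer, steepest descent is known to converge under two stepsize rules. One uses a Lipschitz constant of the gradient. The other is a backtracking procedure with bounded trial steps, governed by a function $\psi$, and needs no Lipschitz condition. We ask where the iterates go when $f$ has no minimizer. We prove, for both rules, that their directions converge if and only if the directions of the minimizers of $f$ over large balls do, and that the limits coincide. It follows that the directions converge whenever $f$ decreases linearly along some ray, and whenever $f$ is definable in an o-minimal structure. For nonnegative $\psi$, the usual assumption $\liminf_{u\to0^+}\psi(u)/u^2>0$ is shown to be necessary, already in the plane.

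**Keywords:** Convex programming, steepest descent method, inexact line searches, unattained infimum, regularization path.

**AMS Classification numbers:** 90C25, 90C30, 03C64.

## §1 Introduction

Burachik, Graña Drummond, Iusem and Svaiter [**3**] proved that steepest descent, with either of two inexact line searches, converges to a minimizer of a convex function $f$ whether or not its level sets are bounded. They kept one assumption on the solution set, namely that it is nonempty. This assumption fails in common problems, such as logistic regression with separable data or the duals of many infeasible programs. Kiwiel and Murty [**7**] showed that Armijo's method then gives $\|x^k\|\to\infty$ and $f(x^k)\to\inf f$. The natural substitute for full convergence is convergence of the directions $x^k/\|x^k\|$. We ask when it holds for the algorithms of [**3**], and what the limit is.

Several partial answers are known for constant stepsizes. If $f$ has a Lipschitz gradient and decreases linearly along some ray, convergence in direction follows from Pazy's theorem on nonexpansive maps [**8**]; see [**5**] for an extension to Hadamard manifolds. For logistic regression with separable data the limit is the direction of maximum margin [**11**].

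The closest work is that of Ji, Dudík, Schapire and Telgarsky [**6**]. They compare the iterates with the *regularization path* $c(R)$, the minimizer of $f$ over the ball of radius $R$ centered at the origin. They assume that $f$ is bounded below and that a constant stepsize satisfies Armijo's inequality with parameter $1/2$. They prove that convergence of $x^k/\|x^k\|$ implies convergence of $c(R)/R$ to the same limit. They obtain the converse for empirical risks of linear classifiers with strictly decreasing convex losses, and show that both limits may fail to exist.

We prove the equivalence for every convex $C^1$ function without minimizers, bounded below or not, and for both algorithms of [**3**]. The converse implication is the useful one, because $c(R)$ does not involve any algorithm and its behavior is often evident. We obtain convergence in direction for all such functions which decrease linearly along a ray, and for all those definable in an o-minimal structure. The latter class includes every convex $C^1$ function without minimizers written with polynomials, real powers, exponentials and logarithms. The same conclusions hold for the gradient flow. There, limits of secants at infinity were known for $C^2$ semialgebraic functions, convex or not [**4**]. To our knowledge, neither the general converse nor the o-minimal result has been proved before, even for constant stepsizes.

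We also examine the hypotheses of the backtracking procedure. Its test involves a function $\psi$, required in [**3**] to be at least quadratic near zero. This looks like an artifact of the proof, but for nonnegative $\psi$ it is necessary, both for our theorem and for the theorem of [**3**]. The upper bound on the trial steps cannot be dropped either. Finally, when $f$ decreases linearly along a ray and is bounded below after subtracting the corresponding linear function, we find the optimal exponent in the rate of convergence of the directions.

Our analysis starts from the quasi-Fejér inequality of [**3**]. The set to which it is applied there is now empty, and the error terms need not be summable. Following [**6**], we use the points $c(R)$ as targets. The new step is to apply the inequality only while the iterates cross a thin spherical shell, which yields a contraction between consecutive scales.

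## §2 The Algorithms

Unless otherwise stated, $f:\mathbf R^n\to\mathbf R$ is convex, continuously differentiable and **has no minimizer**. Thus $\nabla f$ never vanishes, and $\inf f$ may be finite or not. Starting from any $x^0$, let

$$x^{k+1}=x^k-\lambda_kg^k,\qquad g^k=\nabla f(x^k),\tag{1}$$

with $\lambda_k$ given by one of the two rules of [**3**].

**Algorithm A.** Here $\nabla f$ is Lipschitz with constant $L$, and $\delta_1\le\lambda_k\le \frac2L(1-\delta_2)$ for fixed $\delta_1,\delta_2>0$.

**Algorithm B.** Fix $0<\delta_1<\delta_2$ and a function $\psi:\mathbf R_+\to\mathbf R$ such that

B1) $\psi$ is convex and continuously differentiable,

B2) $\psi(0)=0$ and $\psi'(0)<1$,

B3) $\liminf_{u\to0^+}\psi(u)/u^2>0$.

At iteration $k$ choose $t_0\in(\delta_1,\delta_2)$. The stepsize $\lambda_k$ is the first $t$ among $t_0,t_0/2,t_0/4,\dots$ which satisfies, at $x=x^k$,

$$f(x-t\nabla f(x))\le f(x)-\psi(t)\|\nabla f(x)\|^2.\tag{2}$$

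Armijo's rule is the case $\psi(u)=\alpha u$ with $0<\alpha<1$.

We write

$$E_k=\sum_{j<k}\|x^{j+1}-x^j\|^2,\qquad M_k=\max_{j\le k}\|x^j\|,\qquad T_k=\sum_{j<k}\lambda_j .$$

A *cluster direction* of a sequence or curve tending to infinity is a cluster point of its normalization. A *gradient trajectory* is a solution of $x'(t)=-\nabla f(x(t))$ for $t\ge0$. There is exactly one for each initial point, and the distance between any two is nonincreasing in $t$ [**2**].

## §3 Preliminary Results

**Definition 1:** Let $c:(0,\infty)\to\mathbf R^n$ satisfy $\|c(R)\|=R$. An unbounded sequence $\{x^k\}$ is *quasi-Fejér along $c$* if $E_k=o(M_k^2)$ and

$$\|x^{k+1}-c(R)\|^2\le\|x^k-c(R)\|^2+\|x^{k+1}-x^k\|^2\quad\text{whenever }\|x^k\|\le R.\tag{3}$$

**Theorem 1.** *Let $\{x^k\}$ be quasi-Fejér along $c$, and let $d$ be a unit vector. Then $\lim_{R\to\infty}c(R)/R=d$ if and only if $\|x^k\|\to\infty$ and $\lim_{k\to\infty}x^k/\|x^k\|=d$.*

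**Proof:** For $R\ge\|x^0\|$ let $k(R)$ be the first index $k$ with $\|x^k\|>R$, and put

$$w(R)=x^{k(R)}/R,\qquad v(R)=c(R)/R.$$

The index $k(R)$ is nondecreasing in $R$ and tends to infinity. For $k=k(R)$ we have $M_k=\|x^k\|$ and

$$R<\|x^k\|\le R+E_k^{1/2}=R+o(\|x^k\|).$$

Therefore

$$\|w(R)\|\to1,\qquad E_{k(R)}=o(R^2).\tag{4}$$

Fix $\theta\in(0,1)$ and let $k(\theta R)\le l\le k(R)$. All iterates with index below $k(R)$ have norm at most $R$. We may thus add (3) over the indices from $k(\theta R)$ to $l-1$, obtaining

$$\|x^l/R-v(R)\|^2\le\|\theta w(\theta R)-v(R)\|^2+E_{k(R)}/R^2 .$$

For a unit vector $v$ and any $w$,

$$\|\theta w-v\|^2=\theta\|w-v\|^2+(1-\theta)(1-\theta\|w\|^2).$$

Together with (4) this gives, uniformly in $l$ as $R\to\infty$,

$$\|x^l/R-v(R)\|^2\le\theta\|w(\theta R)-v(R)\|^2+(1-\theta)^2+o(1).\tag{5}$$

Assume either of the two conditions of the theorem. Then $v(R)\to d$ or, by (4), $w(R)\to d$. Let $a=\limsup_{R\to\infty}\|w(R)-v(R)\|^2$, which is finite. In the first case $v(R)-v(\theta R)\to0$, and in the second $w(R)-w(\theta R)\to0$. So in both cases

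$$\limsup_{R\to\infty}\|w(\theta R)-v(R)\|^2=a.$$

Taking $l=k(R)$ in (5) we get $a\le\theta a+(1-\theta)^2$, that is, $a\le1-\theta$. Since $\theta$ is arbitrary, $a=0$. Hence both $v(R)$ and $w(R)$ converge to $d$.

It remains to treat all indices $l$. Take $R=M_l$, so that $k(\theta R)\le l<k(R)$. By (5),

$$\limsup_{l\to\infty}\|x^l/M_l-d\|\le1-\theta$$

for every $\theta$. Thus $x^l/M_l\to d$, which implies $\|x^l\|\to\infty$ and $x^l/\|x^l\|\to d$. ∎

**Proposition 1.** *For each $R>0$ the function $f$ has a unique minimizer $c(R)$ over the ball $\{\|x\|\le R\}$, and $\|c(R)\|=R$.*

**Proof:** The minimizers over the ball form a nonempty convex set. None is interior, because $\nabla f\neq0$. A convex subset of a sphere has at most one point. ∎

From now on $c$ denotes this curve. The next inequality comes from [**3**, Proposition 2].

**Proposition 2.** *If $\lambda_k>0$ and $f(z)\le f(x^k)$, then*

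$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\|x^{k+1}-x^k\|^2.$$

*In particular (3) holds.*

**Proof:** The left side minus the right side equals $2\lambda_k\langle g^k,z-x^k\rangle$, which is at most $2\lambda_k(f(z)-f(x^k))\le0$. If $\|x^k\|\le R$, we may take $z=c(R)$. ∎

## §4 Analysis of the backtracking procedure

The argument of [**3**] for finite termination uses the minimum value of $f$, so we give one that does not.

**Proposition 3.** *For each compact set $Q$ there is $\bar t>0$ such that (2) holds for all $x\in Q$ and $0<t\le\bar t$. Hence Algorithm B is well defined, and $\lambda_k\ge\min\{\delta_1,\bar t/2\}$ whenever $x^k\in Q$.*

**Proof:** By B2 there is $a<1$ with $\psi(t)\le at$ for small $t>0$. Since $\nabla f$ is uniformly continuous on compact sets,

$$\frac{f(x-t\nabla f(x))-f(x)}{t}\longrightarrow-\|\nabla f(x)\|^2\qquad(t\to0^+)$$

uniformly on $Q$. Also $\min_Q\|\nabla f\|>0$. This proves the first statement. For the second, either $\lambda_k=t_0>\delta_1$, or $2\lambda_k$ was rejected and so exceeds $\bar t$. ∎

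## §5 Convergence Analysis

In this section $\{x^k\}$ is generated by Algorithm A or B. Item (i) below is from [**3**], and (iii) is essentially in [**7**].

**Proposition 4.** *There exist $\gamma,K>0$ such that*

*i) $f(x^{k+1})\le f(x^k)-\gamma\|x^{k+1}-x^k\|^2$ for all $k$,*

*ii) $E_k\le K(1+\|x^k\|)$ for all $k$,*

*iii) $\|x^k\|\to\infty$.*

*Consequently $\{x^k\}$ is quasi-Fejér along $c$.*

**Proof:** i) For Algorithm A, the Lipschitz condition gives a decrease of at least $(1/\lambda_k-L/2)\|x^{k+1}-x^k\|^2$. So $\gamma=L\delta_2/(2-2\delta_2)$ works. For Algorithm B, conditions B1–B3 imply that $\psi>0$ on $(0,\infty)$ and that $\gamma=\inf_{0<u\le\delta_2}\psi(u)/u^2$ is positive. Now use (2).

ii) By (i) and convexity,

$$\gamma E_k\le f(x^0)-f(x^k)\le\|g^0\|\,\|x^k-x^0\|.$$

iii) Suppose that $\{x^k\}$ has a cluster point $z$. By (i), $f(z)\le f(x^k)$ for all $k$, and $\{E_k\}$ is bounded. By Proposition 2, $\{x^k\}$ is bounded. Then $\|g^k\|$ stays away from zero, and so does $\lambda_k$, by Proposition 3 or the definition of Algorithm A. Hence $E_k\to\infty$, a contradiction.

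The last statement follows from (ii), (iii) and Proposition 2. ∎

Next we compare the iterates with the flow. Estimates of this type are classical; see [**9**].

**Proposition 5.** *Let $x(t)$ be the gradient trajectory with $x(0)=x^0$. Then $T_k\to\infty$, and*

$$\|x(t)-x^{k+1}\|\le2E_{k+1}^{1/2}\qquad\text{for }t\in[T_k,T_{k+1}].$$

**Proof:** For $t\in[T_k,T_{k+1}]$ put $y(t)=x^k-(t-T_k)g^k$. By convexity and Proposition 4(i), $f(y(t))\le f(x^k)$. The gradient inequality at $x=x(t)$ and at $x^k$ gives

$$\begin{aligned}\frac12\frac{d}{dt}\|y-x\|^2&=\langle\nabla f(x),y-x\rangle+\langle g^k,x-x^k\rangle+(t-T_k)\|g^k\|^2\\&\le f(y)-f(x^k)+(t-T_k)\|g^k\|^2\\&\le(t-T_k)\|g^k\|^2 .\end{aligned}$$

Integrating from $0$, we obtain $\|y(t)-x(t)\|^2\le E_{k+1}$. Since also $\|y(t)-x^{k+1}\|^2\le E_{k+1}$, the estimate follows. By Proposition 4 it implies $\|x(T_k)\|\to\infty$, so that $T_k\to\infty$. ∎

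**Theorem 2.** *Let $f$ be convex and $C^1$, with no minimizer, and let $\{x^k\}$ be generated by Algorithm A or B.*

*i) The cluster directions of $\{x^k\}$ are those of any gradient trajectory. In particular they depend only on $f$.*

*ii) $x^k/\|x^k\|$ converges if and only if $c(R)/R$ converges as $R\to\infty$, and then the limits are equal.*

*iii) If these limits exist, then for each $\theta\in(0,1)$ and all large $k$,*

$$f(x^k)<\min\{f(x):\|x\|\le\theta\|x^k\|\}.$$

**Proof:** i) By Propositions 4 and 5, $\|x(t)-x^{k+1}\|=o(\|x^{k+1}\|)$ uniformly for $t\in[T_k,T_{k+1}]$, and these intervals cover $[0,\infty)$. So $x(t)$ tends to infinity with the same cluster directions as $\{x^k\}$. Any other trajectory stays at bounded distance from $x(t)$.

ii) Combine Theorem 1 and Proposition 4.

iii) Let $d$ be the limit. Suppose that for infinitely many $k$ we have $f(c(R))\le f(x^k)$, where $R=\theta\|x^k\|$. In the notation of Theorem 1, $k(R)\le k$. Since $\{f(x^j)\}$ decreases, Proposition 2 applies with $z=c(R)$ at all indices up to $k$. Hence

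$$\|x^k-c(R)\|^2\le R^2\|w(R)-v(R)\|^2+E_k=o(R^2),$$

because $w(R)\to d$, $v(R)\to d$ and $E_k=O(R)$. This contradicts $\|x^k-c(R)\|\ge(1-\theta)\|x^k\|$. ∎

We now give two situations in which the limits always exist. The recession function

$$f_\infty(e)=\lim_{t\to\infty}\frac{f(te)-f(0)}{t}$$

is lower semicontinuous and sublinear, and $f(x+te)\le f(x)+tf_\infty(e)$ for all $x$ and all $t>0$ [**10**, §8]. Let

$$m=-\min_{\|e\|\le1}f_\infty(e)\ge0 .$$

The condition $m>0$ says that $f$ decreases linearly along some ray. In that case every minimizing $e$ has norm one, by homogeneity, and so is unique, by convexity. We call it the *steepest recession direction*.

An o-minimal structure on the real field is a class of subsets of the spaces $\mathbf R^p$ which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbf R$ are finite unions of points and intervals. A function is *definable* if its graph belongs to the class. We need only the fact that a definable function $(0,\infty)\to\mathbf R$ is monotone for large arguments [**12**, Chapter 3]. There is an o-minimal structure in which the exponential function is definable [**13**].

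**Theorem 3.** *Let $f$ and $\{x^k\}$ be as in Theorem 2.*

*i) If $m>0$, then $x^k/\|x^k\|$ converges to the steepest recession direction, and $f(x^k)/\|x^k\|\to-m$.*

*ii) If $f$ is definable in an o-minimal structure, then $x^k/\|x^k\|$ converges to $\lim_{R\to\infty}c(R)/R$.*

*In both cases every gradient trajectory converges in direction to the same limit.*

**Proof:** i) We first note that if $\|z^j\|\to\infty$ and $z^j/\|z^j\|\to e$, then

$$f_\infty(e)\le\liminf_{j\to\infty}f(z^j)/\|z^j\|.\tag{6}$$

Indeed, for $0<t\le\|z^j\|$ convexity gives

$$\frac{f(tz^j/\|z^j\|)-f(0)}{t}\le\frac{f(z^j)-f(0)}{\|z^j\|},$$

and we let first $j$ and then $t$ tend to infinity.

Let $d$ be the steepest recession direction. Since $f(c(R))\le f(Rd)\le f(0)-mR$, inequality (6) shows that every cluster direction $e$ of $c$ satisfies $f_\infty(e)\le-m$. So $e=d$, and Theorem 2(ii) applies.

By (6), $\liminf f(x^k)/\|x^k\|\ge-m$. By Theorem 2(iii), for each $\theta\in(0,1)$ and large $k$,

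$$f(x^k)<f(\theta\|x^k\|d)\le f(0)-m\theta\|x^k\|.$$

This gives the opposite bound.

ii) The graph of $c$ consists of the pairs $(R,x)$ with $R>0$ and $\|x\|\le R$ such that $f(x)\le f(y)$ for all $y$ with $\|y\|\le R$. It is therefore definable. Each coordinate of $c(R)/R$ is bounded and eventually monotone, hence convergent. Apply Theorem 2(ii).

The last statement follows from Theorem 2(i). ∎

**Theorem 4.** *Let $f$ and $\{x^k\}$ be as in Theorem 2. Assume that $m>0$, let $d$ be the steepest recession direction, and assume that $h(x)=f(x)+m\langle d,x\rangle$ is bounded below. Then*

$$\left\|\frac{x^k}{\|x^k\|}-d\right\|=O(\|x^k\|^{-1/2}).$$

**Proof:** We have $\langle g^k,d\rangle\le f_\infty(d)=-m$. Hence

$$\|g^k+md\|\le\|g^k\|,\qquad mT_k\le\langle d,x^k-x^0\rangle .$$

Put $z^k=x^k-mT_kd$, so that $z^{k+1}=z^k-\lambda_k\nabla h(x^k)$. Let $B=h(0)-\inf h$. Since $h(td)\le h(0)$ for $t\ge0$, convexity of $h$ gives

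$$\langle\nabla h(x^k),z^k\rangle\ge h(x^k)-h(mT_kd)\ge-B .$$

Thus $\|z^{k+1}\|^2\le\|z^k\|^2+2B\lambda_k+\|x^{k+1}-x^k\|^2$. Adding these inequalities and using Proposition 4,

$$\|z^k\|^2\le\|x^0\|^2+2BT_k+E_k=O(\|x^k\|).$$

Finally, $\big\|x^k-\|x^k\|d\big\|\le2\|z^k\|$ by the triangle inequality. ∎

## §6 Sharpness of the results

We show first that B3 cannot be weakened. As in the counterexamples of Bolte and Pauwels [**1**], we prescribe the iterates and then build the function around them.

**Theorem 5.** *Let $\psi\ge0$ satisfy B1 and B2 but not B3, and let the same $t_0>0$ be used at every iteration of Algorithm B. There exist a convex $C^\infty$ function $f$ on $\mathbf R^2$ and a point $x^0$ such that*

*i) $c(R)=(0,R)$ and $f(c(R))=-R$ for $R\ge2$,*

*ii) $f(x^k)=2^{-k}$, $\|x^k\|\to\infty$, and the cluster directions of $\{x^k\}$ are $(\pm1,2)/\sqrt5$.*

*The same unbounded sequence is generated for a convex $C^\infty$ function which has minimizers.*

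**Proof:** *The iterates.* Let $\varphi(\xi)=2|\xi|-2\log(1+|\xi|)$. This function is even and strictly convex, with $\varphi'(\xi)=2\xi/(1+|\xi|)$ and $\varphi(\xi)/|\xi|\to2$ as $|\xi|\to\infty$. Moreover $\xi\varphi'(\xi)-\varphi(\xi)$ is nonnegative and tends to infinity with $|\xi|$.

We define points $x^k=(\xi_k,\eta_k)$ on the graph of $\varphi$, starting with $\xi_0=2$, so that $\eta_0>1$. Given $x^k$ with $|\xi_k|\ge2$, let $\nu^k=(\varphi'(\xi_k),-1)$. The function

$$\tau\mapsto\varphi(\xi_k-\tau\varphi'(\xi_k))-\eta_k-\tau$$

vanishes at $0$ with negative derivative. It tends to $+\infty$, because $|\varphi'(\xi_k)|\ge4/3$. So it has a zero $\tau_k>0$, and we set $x^{k+1}=x^k-\tau_k\nu^k$.

Then $\eta_{k+1}=\eta_k+\tau_k$, so $|\xi_{k+1}|>|\xi_k|$ and $\xi_{k+1}$ has the sign opposite to that of $\xi_k$. It follows that

$$\tau_k=\frac{|\xi_k|+|\xi_{k+1}|}{|\varphi'(\xi_k)|}\ge2.$$

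Thus $\eta_k\to\infty$, and the cluster directions are $(\pm1,2)/\sqrt5$.

Consider the affine functions

$$a_k(x)=\langle\nu^k,x-x^k\rangle=\langle\nu^k,x\rangle-\big(\xi_k\varphi'(\xi_k)-\varphi(\xi_k)\big).$$

They tend to $-\infty$ uniformly on bounded sets, and $a_k(0,\eta)\le-\eta$. By strict convexity, $a_k(x^j)<0$ for $j\ne k$. Also $\limsup_{j}a_k(x^j)/\eta_j\le|\varphi'(\xi_k)|/2-1<0$. Hence there is $\kappa_k>0$ with

$$a_k(x^j)\le-\kappa_k(1+\eta_j)\qquad\text{for all }j\ne k.\tag{7}$$

*The stepsizes.* The function $\psi$ is nondecreasing, so $\psi(t)/t^2\le4\psi(u)/u^2$ for $t\le u\le2t$. Since B3 fails, $\psi(t)/t^2$ has lower limit zero along $t=t_02^{-j}$. Choose $\lambda_k$ of this form such that

$$\mu_k:=\frac{\tau_k}{\lambda_k}\ge\max\Big\{2,\frac3{\kappa_k}\Big\},\qquad\frac{\psi(\lambda_k)}{\lambda_k^2}\|x^{k+1}-x^k\|^2\le2^{-k-1}.\tag{8}$$

*The function.* Let $\Theta$ be a convex $C^\infty$ function with $\Theta(s)=0$ for $s\le-1$ and $\Theta(s)=s$ for $s\ge1$. It is nondecreasing, and $\Theta(s)\ge\max\{s,0\}$. Put $\ell_k=2^{-k}+\mu_ka_k$ and

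$$f(\xi,\eta)=-\eta+\sum_{k\ge0}\Theta\big(\ell_k(\xi,\eta)+\eta\big).$$

The sum is locally finite, so $f$ is convex and $C^\infty$. We have $f\ge-\eta$ and $f\ge\ell_k$ for every $k$. For $\eta\ge2$,

$$\ell_k(0,\eta)+\eta\le1-\eta\le-1,$$

so $f(0,\eta)=-\eta$. This proves (i).

By (7) and (8),

$$\ell_k(x^j)+\eta_j\le-2\quad(k\ne j),\qquad\ell_j(x^j)+\eta_j>1.\tag{9}$$

Therefore $f=\ell_j$ near $x^j$. In particular $f(x^j)=2^{-j}$, $\nabla f(x^j)=\mu_j\nu^j$ and $x^{j+1}=x^j-\lambda_j\nabla f(x^j)$. By (8), the step $\lambda_j$ passes the test (2).

A larger trial step leads to a point $z=x^{j+1}+r(x^{j+1}-x^j)$ with $r\ge1$. By (9),

$$f(z)\ge\ell_{j+1}(z)=\ell_{j+1}(x^{j+1})+r\big(\ell_{j+1}(x^{j+1})-\ell_{j+1}(x^j)\big)>2>f(x^j),$$

so that step is rejected. Hence Algorithm B generates $\{x^k\}$, and (ii) holds.

Finally, $\Theta(f+2)$ is convex and $C^\infty$, and attains its minimum at $(0,3)$. It equals $f+2$ on the open set $\{f>-1\}$, which contains all iterates and trial points. So it produces the same sequence. ∎

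Thus, for nonnegative $\psi$ satisfying B1 and B2, condition B3 is necessary and sufficient for each of Theorem 2(ii), Theorem 3(i) and [**3**, Theorem 3].

**Example 1** (the bound $\delta_2$ is needed). Let $f(\xi,\eta)=\sqrt{1+\xi^2}-2\eta$, for which $c(R)=(0,R)$. A step of any size $t$ decreases $f$ by at least $3t$, and $\|\nabla f\|^2\le5$. So every trial step passes (2) with $\psi(u)=u/2$.

Start at $(1,0)$. Choose $t_0$ at iteration $k$ so large that $\xi$ changes sign, $|\xi_{k+1}|\ge k+1$, and the direction of $x^{k+1}$ is within $1/(k+1)$ of that of $-g^k$. The cluster directions are then $(\pm1,2)/\sqrt5$.

**Example 2** (the exponent in Theorem 4 is optimal for Armijo's rule). Let $\psi(u)=\alpha u$ with any $\alpha\in(0,1)$, let $t_0=1$, and fix $\varepsilon\in(0,1]$. Take a convex $C^\infty$ function $H$ with $H=0$ on $(-\infty,0]$ and $H'=1$ on $[1/4,\infty)$. Let $\omega(\eta)=(1-\eta^{-\varepsilon})/4$ for $\eta\ge1$, and $\omega(\eta)=\varepsilon(\eta-1)/4$ for $\eta\le1$. Choose $m>0$ with $m^2\ge\alpha(m^2+2)$, and set

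$$f(\xi,\eta,\zeta)=-m\zeta+H(\xi-\omega(\eta))+H(-\xi-\omega(\eta)).$$

Since $\omega$ is concave, $f$ is convex. Its gradient is Lipschitz, $d=(0,0,1)$, and $h\ge0$.

At $(\pm\frac12,\eta,\zeta)$ with $\eta\ge1$ the gradient is $(\pm1,-\omega'(\eta),-m)$, with squared norm at most $m^2+2$. The unit step leads to $(\mp\frac12,\eta+\omega'(\eta),\zeta+m)$ and decreases $f$ by at least $m^2$, so it is accepted. Starting from $(\frac12,1,0)$ we get $\zeta_k=mk$ and

$$\eta_{k+1}=\eta_k+\frac\varepsilon4\eta_k^{-1-\varepsilon},\qquad\text{whence}\qquad\eta_{k+1}^{2+\varepsilon}\ge\eta_k^{2+\varepsilon}+\frac\varepsilon2.$$

Also $\eta_k=o(k)$, so $\|x^k\|\sim mk$. Thus for some $b>0$ and all large $k$,

$$\left\|\frac{x^k}{\|x^k\|}-d\right\|\ge\frac{\eta_k}{\|x^k\|}\ge b\,\|x^k\|^{-(1+\varepsilon)/(2+\varepsilon)} .$$

The exponent tends to $-1/2$ as $\varepsilon\to0$.

This slow rate is caused by the line search. The curve $(0,1,mt)$ is a gradient trajectory, so all trajectories stay at bounded distance from it. The iterates, in contrast, zigzag forever and drift away from it.

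## §7 Final Remarks

Theorem 2(ii), Theorem 2(iii) and the statement of Theorem 3(ii) about the iterates remain valid for a pseudoconvex $C^1$ function without minimizers, provided that $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2\ge0$. Such a function has convex level sets and no stationary points, which is all that Propositions 1–3 and 4(iii) require. Proposition 4(i) does not use convexity, and the growth condition gives $E_k=o(\|x^k\|^2)$ in place of Proposition 4(ii).

Together with [**3**], Theorem 3 settles the behavior of both algorithms for convex $C^1$ functions definable in an o-minimal structure. Either the iterates converge to a minimizer, or they tend to infinity in a direction which depends only on $f$. We have not determined the rate of convergence of the directions outside the setting of Theorem 4.
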